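# The Statistical Limit of Instance-Dependent Label Noise: When Using Noisy Labels Beats Deleting Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priebe, Huang, Villar, Mu and Chen proved that $L_1$-consistent deep networks need no mitigation under symmetric label noise. They asked for the statistical limit under general noise, and conjectured that methods which use the noisy data outperform methods which ignore them. We determine this limit, up to constant factors, for every convex class of unknown instance-dependent flip rates and every arrangement of the classes in feature space. The transition matrices must be well conditioned with dominant diagonal, but they need not be identifiable. The limit is an extrapolation modulus, and one post-processing of any $L_1$-consistent network attains it without knowing the arrangement. For Lipschitz flip rates the modulus is an optimal transport cost. For $\beta$-Hölder flip rates, with Bayes risk of order $\varepsilon$ spread along a regular decision boundary, the optimal excess risk has order $\varepsilon^{(2\beta+1)/(\beta+1)}$ in every dimension. If instead an oracle deletes every mislabeled example, the optimal excess risk has order $\varepsilon$, as it does with no mitigation. This settles a minimax form of the conjecture and identifies exactly when the advantage is unbounded.

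## 1 Introduction

Let $(X,Y)$ be a random pair, with features $X$ in a closed set $\mathcal X\subseteq\mathbb R^d$ and class $Y\in[K]$. Write $p(x)$ for the row vector of posteriors $p_k(x)=\mathbb P[Y=k\mid X=x]$. A classifier $g$ has risk $L(g)=\mathbb P[g(X)\ne Y]$, and the Bayes risk is $L^*=1-\mathbb E\max_kp_k(X)$.

The learner receives $n$ independent copies of $(X,Z)$, where $Z$ is a corrupted label. The corruption is described by an unknown *noise field*
$$A_{kl}(x)=\mathbb P[Z=l\mid Y=k,\ X=x],$$
whose off-diagonal entries we call flip rates. The noisy posterior is $q(x)=p(x)A(x)$. An estimate $q_n$ is *$L_1$-consistent* if $\mathbb E\|q_n(X)-q(X)\|\to0$, where $\|\cdot\|$ is the $\ell_1$ norm.

Under symmetric noise, the plug-in classifier $\arg\max_kq_{n,k}$ is asymptotically Bayes optimal [1]. Under general noise, different pairs $(p,A)$ produce the same $q$, so some excess risk survives even with unlimited data. How large is it? And is it better to learn from the wrong labels or to get rid of them? These are the closing question and the conjecture of [1].

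**Related work.** For two classes with unknown constant flip rates, Lugosi [2] bounded the risk of the plug-in classifier by a constant multiple of $L^*$. A known matrix can be inverted [3]. An unknown constant matrix can be estimated under identifiability conditions [4], [5], [6]; see [7] for recent guarantees. Without such conditions the Bayes classifier is generally not identified [8].

For instance-dependent noise, Cannings, Fan and Samworth [9] obtain consistency when the noise preserves the Bayes classifier. Im and Grigas [10] and Zhu, Zhang, Gangrade and Scott [11] are closest to our question. They prove irreducible lower bounds and show that training without mitigation is nearly minimax. Their models do not restrict how the noise varies with $x$. Many practical methods do restrict it, through shared parts [12], a network fitted on confident examples [13], or smoothness [14]. We know of no earlier result that determines what such a restriction can achieve when it falls short of identifying the noise.

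Sample selection [15] and early stopping [16] aim to fit only the correctly labeled examples. We represent such strategies by their ideal, an oracle that removes exactly the mislabeled examples.

We borrow two ideas. Preferring the explanation with the best separated classes goes back to maximal denoising [4]; see also [6]. Expressing a minimax risk by a modulus of continuity follows Donoho and Liu [17].

**Our contribution.** The flip rates of a class are nearly visible where that class dominates, but they are needed where the classes overlap. Theorem 1 shows that the error of this extrapolation is the statistical limit. It also shows that perfect deletion leaves an excess risk proportional to the whole probability of the overlap. Theorems 2 and 3 evaluate the limit. When the overlap has probability of order $\varepsilon$, the orders of the excess risk are as follows.

| Flip rates | Features | Noisy data used | Noisy data deleted, or no mitigation |
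|---|---|---|---|
| $\beta$-Hölder | overlap of codimension $c$ | $\varepsilon^{1+\beta/(\beta+c)}$ | $\varepsilon$ |
| Lipschitz | Gaussian, linear boundary | $\varepsilon^{3/2}$ | $\varepsilon$ |
| Lipschitz | two separated Gaussians | $\varepsilon\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}$ | $\varepsilon$ |
| unrestricted | any | $\varepsilon$ | $\varepsilon$ |

## 2 Main Results

Our starting point is the following result.

**Theorem 1 in [1].** *If the noise is symmetric with rate below $(K-1)/K$ and $q_n$ is $L_1$-consistent, then the risk of the plug-in classifier tends to $L^*$.*

To go beyond symmetric noise, fix $\gamma\in(0,1)$. We write $M_k$ for row $k$ of a matrix $M$, and $e_k$ for the $k$th unit row vector. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $K$ and $\gamma$.

**Definition 1 (Noise model).** A row-stochastic matrix $M$ is *admissible* if
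$$M_{kk}-M_{kl}\ge\gamma\quad(l\ne k),\qquad\|vM\|\ge\gamma\|v\|\quad\text{whenever }\textstyle\sum_kv_k=0.\tag{1}$$
Let $\mathcal F$ be a convex set of measurable functions $\mathcal X\to[0,1]$ containing all constants in $[0,1]$. The noise model $\mathcal A$ consists of the fields that are admissible at every point and have all their flip rates in $\mathcal F$. We assume that some sequence in $\mathcal A$ is dense in $\mathcal A$ in $L_1(\mu)$ for every probability measure $\mu$.

The density assumption holds if $\mathcal F$ consists of continuous functions, or of all measurable functions. Admissible matrices are invertible, because $vM=0$ forces $\sum_kv_k=0$. Symmetric noise of rate $\alpha$ is admissible when $\gamma\le1-K\alpha/(K-1)$. Any matrix whose rows flip with probability at most $(1-\gamma)/2$ is admissible too, since $\|vM\|\ge\sum_k|v_k|(2M_{kk}-1)$. Both kinds of noise in the experiments of [1] are therefore covered up to their thresholds.

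We will determine the limit separately for each arrangement of the classes, which we formalize as follows.

**Definition 2 (Layout).** A *layout* $G$ at level $\varepsilon\in(0,1]$ consists of a probability measure $\mu$, a classifier $h$ with regions $R_k=\{h=k\}$, and measurable sets $S_1,\dots,S_K$. The *overlap* $S=\bigcup_kS_k$ must satisfy $\mu(S)\le\varepsilon$, and each of its points must lie in at least two of the $S_k$.

A distribution of $(X,Y)$ *has layout $G$* if $X$ has a density in $[1/2,2]$ with respect to $\mu$, and, writing $p_h(x)=p_{h(x)}(x)$,
$$\int_{S^c}(1-p_h)\,d\mu\le\varepsilon,\qquad 1-p_h\le\frac\gamma4\ \text{ off }S,\qquad p_k\le\varepsilon\ \text{ on }S\setminus S_k.\tag{2}$$

Thus $S_k$ is the part of the overlap where class $k$ competes. Having a layout at level $\varepsilon$ implies $L^*\le L(h)\le4\varepsilon$.

Conversely, every distribution with $0<L^*\le\gamma/4$ has a *canonical layout* at level $\varepsilon=4L^*/\gamma$. Take for $\mu$ the law of $X$, for $h$ the Bayes classifier, and $S=\{1-p_h>\gamma/4\}$. Put $x\in S$ in $S_k$ if $p_k(x)>\varepsilon$ or if $k$ is one of the two most likely classes at $x$. Markov's inequality gives $\mu(S)\le\varepsilon$.

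**Definition 3 (Statistical limits).** The *asymptotic excess risk* of a possibly randomized rule $g_n$ on $G$ is
$$\sup\ \limsup_{n\to\infty}\big(\mathbb EL(g_n)-L^*\big),$$
where the supremum is over distributions with layout $G$ and over $A\in\mathcal A$.

- $\mathcal E_{\rm use}$ is its infimum over rules that see the noisy sample.
- $\mathcal E_{\rm del}$ is its infimum over rules that see only $n$ and the correctly labeled examples.
- $\mathcal E_{\rm none}$ is its value for the plug-in classifier of an $L_1$-consistent estimate.

In both infima the rule may know $G$ and $\mathcal F$. The *extrapolation modulus* is
$$\Omega(t)=\max_k\ \sup\Big\{\int_{S_k}|f-f'|\,d\mu\ :\ f,f'\in\mathcal F,\ \int_{R_k}|f-f'|\,d\mu\le t\Big\}.$$

The modulus is nondecreasing, and
$$\Omega(bt)\le b\,\Omega(t)\quad(b\ge1),\qquad\varepsilon\mu(S)/K\le\Omega(\varepsilon)\le\mu(S).\tag{3}$$
For the first inequality, replace $f$ by $f'+(f-f')/b$. For the lower bound, take $f=\varepsilon$ and $f'=0$.

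**The rule.** Train a universally $L_1$-consistent estimate $q_n$ on half of the noisy sample. Nearest neighbor estimates qualify [18], and [1] discusses deep networks that do. Project $q_n$ onto the probability simplex, which preserves consistency. For a candidate field $B\in\mathcal A$, define
$$p^B=q_nB^{-1},\qquad g_B=\arg\max_kp^B_k,\qquad a_B=\min_j\|p^B-e_j\|.$$
The function $a_B$ is the ambiguity left after correcting by $B$. We measure its mean and its large values by
$$J(B)=\mathbb E_X\,a_B(X),\qquad H(B)=\mathbb E_X\,(a_B(X)-\gamma/2)_+.$$
Let $\hat J$ and $\hat H$ be the corresponding averages over the other half of the sample. Among the first $n$ members of the dense sequence, let $B_n$ minimize $\hat H$ subject to $\hat J\le9\varepsilon$, choosing arbitrarily if none is feasible. Output $\hat g_n=g_{B_n}$. This rule uses nothing about the layout except its level.

**Theorem 1.** *For every noise model and every layout at level $\varepsilon$,*
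$$\mathcal E_{\rm use}\asymp\Omega(\varepsilon),\qquad\mathcal E_{\rm del}\asymp\mathcal E_{\rm none}\asymp\mu(S).$$
*The rule $\hat g_n$ has asymptotic excess risk $\lesssim\Omega(\varepsilon)$ on all layouts at level $\varepsilon$ simultaneously.*

*Proof.* In Steps 1–3, $q_n$ is fixed and expectations are over $X$. The fields $A,B\in\mathcal A$ are arbitrary there, and $A$ need not be the true field. Put
$$\delta=\|q_n-pA\|,\qquad\eta=\mathbb E\delta,\qquad s=\varepsilon+\eta+J(B).$$
Expectations and $\mu$-integrals of nonnegative functions agree within a factor of two.

*Step 1: a field with small $J$ is accurate where each class dominates.* Let $D=\sum_kp_k\|A_k-B_k\|$. The entries of $p^B$ sum to one, and $(p^B-p)B=(q_n-pA)+p(A-B)$. So (1) gives
$$\|p^B-p\|\le(\delta+D)/\gamma,\qquad\|p^A-p\|\le\delta/\gamma.\tag{4}$$
With $w=2(1-p_h)+\delta/\gamma$, it follows that
$$a_A\le\|p^A-e_h\|\le w,\qquad J(A)\le\mathbb Ew\le8\varepsilon+\eta/\gamma.\tag{5}$$

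Stochastic matrices do not increase the $\ell_1$ norm, so $\|q_n-B_j\|\le\|p^B-e_j\|$. If the right side is below $\gamma$, then $j$ is the unique largest coordinate of $p^B$, and by (1) also of $q_n$. The same holds with $A$ in place of $B$. Therefore, at a point where $w<\gamma$ and $a_B<\gamma$, the vertex nearest to $p^B$ is $e_h$. This proves
$$\max(w,a_B)<\gamma\quad\Longrightarrow\quad g_B=h\ \text{ and }\ \|A_h-B_h\|\le w+a_B.\tag{6}$$
At the remaining points, $\|A_h-B_h\|\le2\le2(w+a_B)/\gamma$. Integrating, we obtain
$$\sum_k\int_{R_k}\|A_k-B_k\|\,d\mu\lesssim s.\tag{7}$$

*Step 2: the excess risk on $S$.* We have $\|A_k-B_k\|\le2\sum_{l\ne k}|A_{kl}-B_{kl}|$, and all these flip rates belong to $\mathcal F$. By (7), the definition of $\Omega$, and (3),
$$\int_{S_k}\|A_k-B_k\|\,d\mu\lesssim\Omega(s).$$
Since $p_k\le\varepsilon$ on $S\setminus S_k$, another use of (3) gives
$$\mathbb E[\mathbf 1_SD]\lesssim\Omega(s)+\varepsilon\mu(S)\lesssim\Omega(s).\tag{8}$$
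Pointwise, $\max_kp_k-p_{g_B}\le\|p^B-p\|$. By (4) and (8), the excess risk of $g_B$ on $S$ is $\lesssim\Omega(s)+\eta$.

*Step 3: the excess risk off $S$.* Off $S$, the classifier $h$ is Bayes optimal and $w\le\gamma/2+\delta/\gamma$. By (6), the excess risk there is at most
$$\mathbb P[\delta\ge\gamma^2/2]+\mathbb P[X\notin S,\ a_B\ge\gamma]\le\frac{2\eta}{\gamma^2}+\frac2\gamma\,\mathbb E\big[\mathbf 1_{S^c}(a_B-\gamma/2)_+\big].$$
Split $H(B)-H(A)$ into its parts on and off $S$. Off $S$ we have $(a_A-\gamma/2)_+\le\delta/\gamma$, and everywhere $|a_A-a_B|\le\|p^A-p^B\|$. Hence
$$\mathbb E\big[\mathbf 1_{S^c}(a_B-\gamma/2)_+\big]\le H(B)-H(A)+\eta/\gamma+\mathbb E\big[\mathbf 1_S\|p^A-p^B\|\big].$$
The last term is $\lesssim\Omega(s)+\eta$ by (4) and (8). Together with Step 2, this yields
$$L(g_B)-L^*\lesssim\Omega\big(\varepsilon+\eta+J(B)\big)+\eta+\big(H(B)-H(A)\big)_+.\tag{9}$$

*Step 4: the upper bound for $\hat g_n$.* Let $A^{(n)}$ be the candidate closest in $L_1(\mu)$ to the true field. By density and consistency, $\eta_n=\mathbb E_X\|q_n-pA^{(n)}\|$ tends to zero in probability.

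Let $\Delta_n$ be the largest of $|\hat J-J|$ and $|\hat H-H|$ over the $n$ candidates. By (1), $0\le a_B\le2/\gamma$. Hoeffding's inequality, applied conditionally on $q_n$, and a union bound give $\Delta_n=O_{\mathbb P}(\sqrt{\log n/n})$.

The event $\eta_n/\gamma+\Delta_n\le\varepsilon$ thus has probability tending to one. On it, $A^{(n)}$ is feasible by (5), so $J(B_n)\le10\varepsilon$ and $H(B_n)-H(A^{(n)})\le2\Delta_n$. Apply (9) with $A=A^{(n)}$ and $B=B_n$, and then (3), to get
$$L(\hat g_n)-L^*\lesssim\Omega(\varepsilon)+\eta_n+\Delta_n.\tag{10}$$
Risks are bounded, so the asymptotic excess risk is $\lesssim\Omega(\varepsilon)$.

*Step 5: the lower bound for $\mathcal E_{\rm use}$.* Put $\kappa=\min(\gamma,1-\gamma)/8$. Choose $k$ and $f,f'\in\mathcal F$ with
$$\int_{R_k}|f-f'|\,d\mu\le\varepsilon,\qquad\int_{S_k}|f-f'|\,d\mu\ge\Omega(\varepsilon)/2.$$
The other sets $S_l$ cover $S_k$. So for some $l\ne k$, the set $T=S_k\cap S_l$ satisfies $\int_T|f-f'|\,d\mu\ge\Omega(\varepsilon)/(2K)$.

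We construct two problems with $X\sim\mu$. In each, the only corruption turns class $k$ into label $l$. It occurs at rate $u=\kappa f$ in the first problem and $u'=\kappa f'$ in the second. Both fields lie in $\mathcal A$. The two problems share the following noisy posterior.

- On $R_k\setminus S$: $q_k=1-\max(u,u')$ and $q_l=1-q_k$.
- On $T$: $q_k=\frac12-\frac14(u+u')$ and $q_l=1-q_k$.
- On $R_j\setminus S$ with $j\ne k$: $q=e_j$.
- At $x\in S\setminus T$: $q=e_j$ for the least $j\ne k$ with $x\in S_j$.

In the first two cases, the clean posterior of the first problem is $p_k=q_k/(1-u)\in[0,1]$ and $p_l=1-p_k$. Elsewhere it is $q$. The posterior $p'$ of the second problem is defined in the same way from $u'$.

On $R_k\setminus S$, both $1-p_k$ and $1-p'_k$ are at most $2\kappa|f-f'|$. On $S$, class $j$ has positive posterior only within $S_j$. So both problems satisfy (2). On $T$,
$$p_k-p_l=\frac{u-u'}{2(1-u)},\qquad p'_k-p'_l=\frac{u'-u}{2(1-u')}.$$
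These margins have opposite signs. Any decision at a point of $T$ therefore has conditional excess risks summing to at least $|u-u'|/2$ over the two problems. The sample has the same law in both, so for every rule and every $n$ the two expected excess risks sum to at least $\kappa\Omega(\varepsilon)/(4K)$. Hence $\mathcal E_{\rm use}\ge\kappa\Omega(\varepsilon)/(8K)$.

*Step 6: deletion.* The rule that outputs $h$ shows that $\mathcal E_{\rm del}\le2\mu(S)$.

For the lower bound, choose $k\ne l$ so that $T=S_k\cap S_l$ has $\mu(T)\ge\mu(S)/K^2$. Let $p^\circ=e_h$ off $S$ and $p^\circ=(e_k+e_l)/2$ on $T$. At $x\in S\setminus T$, let $p^\circ=e_j$ for the least $j$ with $x\in S_j$.

For $i\in\{k,l\}$, define weights $v^i_i=1/(1-\kappa)$ and $v^i_y=1$ for $y\ne i$. In problem $i$, the law of $(X,Y)$ is
$$v^i_y\,p^\circ_y(x)\,\mu(dx)/N_i,$$
where the normalizer $N_i$ lies in $[1,1/(1-\kappa)]$. The density of $X$ with respect to $\mu$ lies in $[1-\kappa,1/(1-\kappa)]$, and the posterior has the same support as $p^\circ$. So this law has layout $G$.

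Corrupt it by a constant stochastic matrix with diagonal entries
$$A_{yy}=(1-\kappa)N_i/v^i_y\in[(1-\kappa)^2,1].$$
Each row flips with probability at most $2\kappa$, so the matrix lies in $\mathcal A$. In both problems,
$$\mathbb P[X\in dx,\ Y=Z=y]=(1-\kappa)\,p^\circ_y(x)\,\mu(dx).$$
The cleaned samples, including their sizes, therefore have the same law. In problem $i$, any decision other than $i$ on $T$ costs at least $(v^i_i-1)/(2N_i)\ge\kappa/2$ per unit of $\mu$. Hence $\mathcal E_{\rm del}\ge\kappa\mu(T)/4$.

*Step 7: no mitigation.* For the true field $A$, we have $\|q_n-A_h\|\le\|q_n-q\|+\gamma/2$ off $S$. By (1), the plug-in classifier equals $h$ there unless $\|q_n-q\|\ge\gamma/2$. So $\mathcal E_{\rm none}\le2\mu(S)$.

For the lower bound, take $X\sim\mu$ with the posterior $p^\circ$ of Step 6, changed on $T$ to $p_k=(1+\kappa)/2$ and $p_l=(1-\kappa)/2$. Flip $k$ to $l$ at rate $\kappa$. On $T$ we then have $q_k=(1-\kappa^2)/2<q_l$, so the plug-in classifier asymptotically chooses $l$ and pays $\kappa\mu(T)$. ∎

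**Remark 1 (The conjecture).** By (3), $\mathcal E_{\rm use}\lesssim\mathcal E_{\rm del}$ for every noise model and every layout, although only the deleting learner has an oracle. Along a sequence of layouts with $\mu(S)>0$, using the noisy data wins by a factor tending to infinity if and only if $\Omega(\varepsilon)/\mu(S)\to0$. Deletion fails through selection bias: it thins the classes at unknown rates and discards the examples that reveal those rates.

We next evaluate the modulus for Lipschitz noise and an arbitrary feature distribution. Let $\rho\le1$ be a continuous metric on $\mathcal X$. Let $\mathcal F_\rho$ consist of all $f:\mathcal X\to[0,1]$ with $|f(x)-f(y)|\le\rho(x,y)$. For measures of equal finite mass, put
$$W(\nu,\nu')=\sup_{f\in\mathcal F_\rho}\int f\,d(\nu-\nu').$$
By Kantorovich–Rubinstein duality [19], this is the least cost of transporting $\nu$ to $\nu'$ at unit cost $\rho$.

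**Theorem 2.** *Let $\mathcal F=\mathcal F_\rho$, and suppose that $\mu(R_k)\ge\varepsilon$ for all $k$. Then*
$$\mathcal E_{\rm use}\asymp\Lambda:=\max_k\ \inf_\varphi\Big\{W\big(\mu|_{S_k},\varphi\mu\big)+\varepsilon\|\varphi\|_\infty\Big\},$$
*where $\varphi$ ranges over nonnegative functions that vanish off $R_k$ and satisfy $\int\varphi\,d\mu=\mu(S_k)$.*

The limit is thus the cost of moving the overlap into the region of a competing class, with a penalty for piling it up there.

*Proof.* We show that $\Lambda/2\le\Omega(\varepsilon)\le2\Lambda$. If $f,f'$ are feasible in the definition of $\Omega(\varepsilon)$, then $u=|f-f'|/2$ belongs to $\mathcal F_\rho$. For every $\varphi$,
$$\int_{S_k}u\,d\mu\le W(\mu|_{S_k},\varphi\mu)+\int u\varphi\,d\mu\le W(\mu|_{S_k},\varphi\mu)+\varepsilon\|\varphi\|_\infty.$$
This gives the upper bound.

For the lower bound, fix $k$ with $\mu(S_k)>0$ and let
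$$V(t)=\sup\Big\{\int_{S_k}f\,d\mu:\ f\in\mathcal F_\rho,\ \int_{R_k}f\,d\mu\le t\Big\}\le\Omega(t).$$
The function $V$ is concave and nondecreasing, so it has a supergradient $\lambda\ge0$ at $\varepsilon$. Consequently,
$$\int_{S_k}f\,d\mu-\lambda\int_{R_k}f\,d\mu\le V(\varepsilon)-\lambda\varepsilon\qquad(f\in\mathcal F_\rho).\tag{11}$$
Put $\lambda'=\lambda+\mu(S_k)/\mu(R_k)$. Let $\Phi$ consist of the functions $0\le\varphi\le\lambda'\mathbf 1_{R_k}$ with integral $\mu(S_k)$. This set is nonempty, convex and weakly compact in $L_2(\mu)$.

Given $f\in\mathcal F_\rho$, place the mass of $\varphi$ on the largest values of $f$. That is, choose a quantile $b\in[0,1]$ and $\varphi\in\Phi$ with $\varphi=\lambda'$ on $R_k\cap\{f>b\}$ and $\varphi=0$ on $\{f<b\}$. Applying (11) to $(f-b)_+\in\mathcal F_\rho$ gives
$$\int_{S_k}f\,d\mu-\int f\varphi\,d\mu=\int_{S_k}(f-b)\,d\mu-\lambda'\int_{R_k}(f-b)_+\,d\mu\le V(\varepsilon)-\lambda\varepsilon.$$
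Sion's theorem [20] allows infimum and supremum to be exchanged for a separately affine, separately continuous function on two convex sets, one of which is compact. Hence a single $\varphi\in\Phi$ satisfies $W(\mu|_{S_k},\varphi\mu)\le V(\varepsilon)-\lambda\varepsilon$. For this $\varphi$,
$$W(\mu|_{S_k},\varphi\mu)+\varepsilon\|\varphi\|_\infty\le V(\varepsilon)+\varepsilon\mu(S_k)/\mu(R_k)\le2V(\varepsilon).$$
The last inequality holds because the constant $\varepsilon/\mu(R_k)$ is feasible for $V(\varepsilon)$. ∎

Below, $Q(x,r)$ denotes the closed sup-norm ball in $\mathcal X$ with center $x$ and radius $r$.

**Remark 2 (Any modulus of continuity suffices).** Let $\mathcal X=[0,1]^d$, fix $\tau>0$, and put $r=\varepsilon^{1/(2d)}$. Suppose that $\mu(R_k\cap Q(x,r))\ge\tau r^d$ for all $k$ and $x\in S_k$. In Theorem 2, spread the mass at each $x\in S_k$ over $R_k\cap Q(x,r)$ in proportion to $\mu$. This gives
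$$\Lambda\le\mu(S)\Big(\sup_{\|x-y\|_\infty\le r}\rho(x,y)+\sqrt\varepsilon/\tau\Big).$$
For every fixed $\rho$, it follows that $\mathcal E_{\rm use}/\mathcal E_{\rm del}\to0$ as $\varepsilon\to0$.

For $\beta>0$, put $m=\lceil\beta\rceil-1$. Let $\mathcal F_\beta$ consist of the functions $[0,1]^d\to[0,1]$ whose partial derivatives up to order $m$ are bounded by one, and whose derivatives of order $m$ are $(\beta-m)$-Hölder with constant one.

**Theorem 3.** *Let $\mathcal F=\mathcal F_\beta$, and let $\mu$ have a density in $[\tau,1/\tau]$ on $[0,1]^d$. Fix $c\in(0,d]$ and put $r=\varepsilon^{1/(\beta+c)}$. Suppose that*

- *(a) $\mu(R_k\cap Q(x,r))\ge\tau r^d$ for all $k$ and $x\in S_k$;*
- *(b) $\mu(S\cap Q(x,r))\le\varepsilon r^{d-c}/\tau$ for all $x$;*
- *(c) $\mu(S)\ge\tau\varepsilon$, and at most $r^{c-d}/\tau$ balls of radius $r$ cover $S$.*

*Then, with constants depending also on $\beta,d,\tau$,*
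$$\mathcal E_{\rm use}\asymp\varepsilon^{1+\frac{\beta}{\beta+c}},\qquad\mathcal E_{\rm del}\asymp\mathcal E_{\rm none}\asymp\varepsilon.$$

Condition (a) says that a class competes only near its own region. Conditions (b) and (c) say that the overlap is spread along a set of codimension $c$. An ordinary decision boundary has $c=1$.

*Proof.* By Theorem 1, it suffices to show that $\Omega(\varepsilon)\asymp\varepsilon r^\beta$.

Let $P$ be a polynomial of degree at most $m$, and let $E\subseteq[-1,1]^d$ have volume at least $\tau^2$. Then $|P(0)|\lesssim\int_E|P|$. Otherwise, compactness would give polynomials $P_j\to P_\infty\ne0$ and sets $E_j$ of volume at least $\tau^2$ with $\int_{E_j}|P_j|\to0$, and hence $\int_{E_j}|P_\infty|\to0$. This is impossible, since $\{|P_\infty|\le b\}\cap[-1,1]^d$ has volume below $\tau^2/2$ for small $b>0$.

Let $u=f-f'$ with $f,f'\in\mathcal F_\beta$. On $Q(x,t)$, the function $u$ is within $O(t^\beta)$ of its Taylor polynomial at $x$. Rescaling the polynomial inequality shows that, whenever $\mu(R_k\cap Q(x,t))\ge\tau t^d$,
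$$|u(x)|\lesssim t^{-d}\int_{R_k\cap Q(x,t)}|u|\,d\mu+t^\beta.\tag{12}$$
Suppose that $\int_{R_k}|u|\,d\mu\le\varepsilon$. By (a), we may take $t=r$ and integrate over $x\in S_k$. Fubini's theorem and (b) give
$$\int_{S_k}|u|\,d\mu\lesssim r^{-d}\cdot\varepsilon r^{d-c}\cdot\varepsilon+\varepsilon r^\beta=2\varepsilon r^\beta.$$

For the lower bound, take a smooth $\psi\ge0$ supported in $[-1,1]^d$ with $\sum_{z\in\mathbb Z^d}\psi(\cdot-z)=1$. Define
$$f(x)=\theta r^\beta\sum_z\psi(x/r-z),$$
keeping only the terms whose support meets $S$. The supports have bounded overlap, so derivatives of order $j\le m+1$ are $O(\theta r^{\beta-j})$. Hence $f\in\mathcal F_\beta$ for a small constant $\theta>0$.

By (c), the support of $f$ has measure $O(r^c)$. So $\int f\,d\mu=O(\theta r^{\beta+c})\le\varepsilon$ for small $\theta$. Finally, $f=\theta r^\beta$ on $S$. Taking $f'=0$ gives $\Omega(\varepsilon)\ge\theta\tau\varepsilon r^\beta/K$. ∎

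**Remark 3 (Unknown level).** In Theorem 3, suppose also that $\mu(R_k\cap Q(x,t))\ge\tau t^d$ for all $k$, all $x\in R_k$ and all $t\le1$. Then for small $\varepsilon$, the limit is attained by minimizing $\hat J$ alone, which does not require knowing $\varepsilon$.

Indeed, on the event of Step 4, the minimizer $B$ has $J(B)\le10\varepsilon$. By (7) and (12) with $t=\varepsilon^{1/(\beta+d)}$, we have $\|A^{(n)}_h-B_h\|\le\gamma/4$ everywhere once $\varepsilon$ is small. Off $S$, it follows that
$$\gamma\|p^B-e_h\|\le\|q_n-B_h\|\le\delta+3\gamma/4.$$
So $g_B=h$ there unless $\delta\ge\gamma/4$. This replaces Step 3, the only place where $H$ was needed.

For deep networks, the case $c=1$ of Theorem 3 reads as follows.

**Corollary 1.** *Let the flip rates be unknown members of $\mathcal F_\beta$, and let the layout satisfy the conditions of Theorem 3 with $c=1$. Any $L_1$-consistent deep network, trained on the noisy labels and post-processed as above, satisfies*
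$$\limsup_{n\to\infty}\mathbb EL(\hat g_n)\le L^*+O\big(\varepsilon^{(2\beta+1)/(\beta+1)}\big).$$
*No rule improves this order uniformly over the layout and the noise model. Every rule trained only on the correctly labeled examples has worst-case excess risk of order at least $\varepsilon$.*

## 3 Worked Examples

**A softmax boundary.** Let $X$ be uniform on $[0,1]^d$ and $p=\operatorname{softmax}(z/\sigma)$. Suppose that the scores $z_k$ are affine with distinct gradients, and that each is strictly largest somewhere inside the cube. Take the canonical layout and let $\sigma\to0$, with constants now depending on the scores.

Since $1-\max_kp_k\le\sum_{j<k}e^{-|z_j-z_k|/\sigma}$, we have $L^*=O(\sigma)$, and $S$ lies within $O(\sigma)$ of finitely many hyperplanes. The posterior is $O(1/\sigma)$-Lipschitz, so $S$ also contains a layer of width of order $\sigma$ around the decision boundary. Thus $\varepsilon\asymp\mu(S)\asymp\sigma$, and (b) and (c) hold with $c=1$.

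For small $\sigma$, we have $p_k>\varepsilon$ on $S_k$, and so $\max_{j\ne k}z_j-z_k\le\sigma\log(1/\varepsilon)$ there. This function is convex and negative somewhere. Each point of $S_k$ is therefore within $O(\sigma\log(1/\varepsilon))=o(r)$ of the polytope $R_k$, which gives (a). Corollary 1 applies with $\varepsilon\asymp L^*$.

**Gaussian features.** Let $K=2$, $\mu=N(0,I_d)$ and $\rho(x,y)=\min(1,\|x-y\|_2)$. Let $R_1=\{x_1>0\}$ and $S_1=S_2=\{|x_1|\le\varepsilon\}$, with $\varepsilon\le1/4$.

In Theorem 2, take $\varphi$ constant on $\{0<x_1\le\sqrt\varepsilon\}$ and transport along the first coordinate. Then $W\lesssim\varepsilon^{3/2}$ and $\|\varphi\|_\infty\lesssim\sqrt\varepsilon$. The other class is symmetric. Conversely, the pair $f=(\sqrt\varepsilon-|x_1|)_+$, $f'=0$ is feasible for $\Omega(\varepsilon)$, and $f\ge\sqrt\varepsilon/2$ on $S$. Hence
$$\mathcal E_{\rm use}\asymp\varepsilon^{3/2},$$
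with constants independent of the dimension.

**Separated Gaussian classes.** Keep the same metric. Take the canonical layout of two equally likely Gaussian classes with means $(\pm1,0,\dots,0)$ and covariance $\sigma^2I_d$, and let $\sigma\to0$. Then $\varepsilon\asymp\sigma e^{-1/(2\sigma^2)}$. In the variable $y=x_1/\sigma^2$, the overlap is a fixed interval around zero, and the density is
$$\frac{\sigma}{\sqrt{2\pi}}\,e^{-1/(2\sigma^2)}e^{-\sigma^2y^2/2}\cosh y\asymp\varepsilon e^{|y|}\qquad(|y|\le1/\sigma).$$
Put $\ell=\log(1/\sigma^2)$. Taking $\varphi$ constant on $\{0<y\le\ell\}$ gives $W\lesssim\varepsilon\sigma^2\ell$ and $\|\varphi\|_\infty\lesssim\sigma^2$. Conversely, $f=\sigma^2(\ell-|y|)_+$ lies in $\mathcal F_\rho$, has integral $\lesssim\varepsilon$, and is $\gtrsim\sigma^2\ell$ on $S$. Using (3), we obtain
$$\mathcal E_{\rm use}\asymp\varepsilon\sigma^2\ell\asymp\varepsilon\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.$$
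The advantage over deletion is still unbounded. It is much smaller than in the previous example, because few examples lie near the boundary to reveal the noise there.

**The two extremes.** If $\mathcal F$ contains all measurable functions, then $f=\mathbf 1_S$ and $f'=0$ give $\Omega(\varepsilon)\asymp\mu(S)$. Mitigation then gains at most a constant factor, in agreement with [10], [11].

At the other extreme, suppose that $\int_{R_k}|u|\,d\mu\ge\tau\|u\|_\infty$ for every $k$ and every difference $u$ of members of $\mathcal F$. This holds for constant flip rates when $\mu(R_k)\ge\tau$. It also holds, for some $\tau$, for combinations of finitely many fixed bounded functions that are linearly independent in each $L_1(\mu|_{R_k})$. Then $\Omega(\varepsilon)\le\varepsilon\mu(S)/\tau$, which matches the lower bound in (3) up to the factor $K/\tau$.

## 4 Discussion

Unknown instance-dependent noise generally rules out exact Bayes optimality. Theorem 1 reduces the size of the unavoidable loss to an extrapolation problem for the flip rates. For smooth noise and regular class regions, that loss is of smaller order than the probability of the overlap, whereas perfect deletion leaves a loss of the same order. The near-optimality of training without mitigation found in [10], [11] therefore depends on allowing the noise to vary freely.

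The conjecture in [1] is informal, and we have proved it for one precise reading. The comparison is worst-case over a layout and a noise model, and ignoring a mislabeled example means discarding both its label and its features. The rule $\hat g_n$ searches over noise fields, and we make no claim about its computational cost. It remains open to find the sharp dependence on $K$ and $\gamma$, and to decide whether gradient training of a network with a learned noise layer reaches the same limit.
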